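# On the Global ISS Property and the Limit Law of the Noisy Gradient Flow for Deep Neural Networks with Linear Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterizing a linear regression creates saddle points and an unbounded set of minimizers, so its gradient flow is not globally input-to-state stable (ISS). We show that global robustness returns when the gradient error contains isotropic white noise of any positive intensity. The result holds for every depth, all widths and every initialization, without regularization. The weights have no stationary distribution, but their law approaches, in total variation, a Bayesian posterior whose prior variance grows linearly in time. The end-to-end matrix converges in law to an explicit distribution. These facts give a global ISS estimate for the expected loss, with an offset proportional to the noise intensity. The limit law is that of the regression without hidden layers if and only if every hidden width is at least $m+n-1$, where $n$ and $m$ are the numbers of inputs and outputs.

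## I. Introduction

Gradients used in training are rarely exact, so it matters whether overparameterization makes training more sensitive to errors. Gradient flows are ISS when the loss is proper and its gradient is suitably bounded below [2]. De Oliveira, Siami and Sontag [1] asked how much of this survives in a linear network. For one input, one output and one hidden layer, they found invariant regions on which an ISS estimate holds for small disturbances. They left the general case open, and pointed to its spurious equilibria as a possible price of overparameterization.

No global estimate can hold for a purely deterministic error, since a trajectory may rest at a saddle. For a random error the question remains, but the usual tools do not apply. The noise-to-state stability results of [3] assume Polyak–Łojasiewicz-type conditions, which exclude saddles. With weight decay, noisy gradient flow has a Bayesian posterior as its equilibrium [4]. Without it the Gibbs measure has infinite mass, and the weights spread over ever larger regions. The training loss of Langevin dynamics has been bounded directly in [5], bypassing convergence in distribution. A thermodynamic and Bayesian reading of deep linear networks is proposed in [6], [7].

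The closest work we know is that of Portilheiro, Liebana, Saxe and Orbanz [8], who study the limit of Gibbs laws as the weight decay vanishes. Their simulations of linear networks indicate that unregularized Langevin dynamics approaches this limit. They also indicate that, at finite times, it matches a Gibbs law with a time-dependent effective weight decay. We know of no proof of either observation.

In this work we prove both for every linear network, with effective weight decay $1/(2t)$, and we deduce a global ISS estimate. We also compute the limit for every architecture, claiming no priority for the static limit in the cases treated in [8].

The proof rests on the geometry of the set where a product of matrices is small. The volume asymptotics of this set are known from Aoyagi [9] and from Pepin Lehalleur and Rimányi [10]. Here we must also show that a diffusion cannot stay in a part of the set that has negligible relative volume. For this we adapt the idea of average conductance [11], the comparison between random and fixed times for reversible chains [12], and the proof of Harris' theorem in [13].

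## II. Motivation and Formulation

### A. Preliminary Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm. The $a$-th largest singular value of $A$ is $\sigma_a(A)$, taken to be zero if $a>\operatorname{rank}A$. The norm $\|\cdot\|_{TV}$ is the $L^1$ distance between densities. Constants $C$ may change from line to line, and $\asymp$ means equality up to such constants. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones.

We use the following known results.

- **Brascamp–Lieb** [14]. For a probability density $e^{-\psi}$ on a convex set, with $\nabla^2\psi>0$, one has $\operatorname{Var}w\le\mathbb E\langle(\nabla^2\psi)^{-1}\nabla w,\nabla w\rangle$.
- **Payne–Weinberger** [15]. On a convex set of diameter $R$, one has $\int(w-\bar w)^2\le R^2\int|\nabla w|^2$, where $\bar w$ is the mean of $w$.
- **Hoffman** [16]. If $\{z:Az\le b\}$ is nonempty, the distance from $z$ to it is at most $C_A|(Az-b)_+|$, with $C_A$ independent of $b$.
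- **Girsanov.** Consider two nonexplosive diffusions with noise $\sqrt2\,dB$, the same initial law, and drifts differing by $h$. The relative entropy of the first with respect to the second is $\frac14\mathbb E\int|h|^2$, the expectation being under the first. For deterministic $h$, the likelihood ratio has second moment $\exp(\frac12\int|h|^2)$.

For self-adjointness of weighted Laplacians and smoothness of their heat kernels, see [17].

### B. Overparametrized Linear Regression

Fix widths $d_0=n,d_1,\dots,d_N=m$. Let $\theta=(W_1,\dots,W_N)\in\mathbb R^D$, with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, and put
$$X_j=W_j\cdots W_1,\qquad X_0=I,\qquad \Phi(\theta)=X_N,\qquad \mathcal L=f\circ\Phi .$$
The function $f$ is smooth, possibly nonconvex, and satisfies
$$|\nabla f(W)|\le C(1+|W|)^C,\qquad \Psi(W):=\langle W,\nabla f(W)\rangle\ge |W|/C-C. \tag{1}$$
In particular $f(W)\ge|W|/C-C$.

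The main example is the *regression loss* $f(W)=\frac12|Y-WX|^2$, with data matrix $X$ of full row rank. Other nonzero data reduce to this case. After a rotation of the inputs, $n-\operatorname{rank}X$ columns of $W_1$ decouple from the loss and from the other weights.

### C. The Noisy Gradient Flow Dynamics

We model the gradient error as white noise of intensity $\tau>0$ plus a deterministic signal $U$:
$$d\theta_t=\big(-\nabla\mathcal L(\theta_t)+U(t)\big)\,dt+\sqrt{2\tau}\,dB_t . \tag{2}$$
The law of $\theta_t$ is denoted by $\mu_t$. We measure $U$ by its energy per doubling of time,
$$\|U\|_*=\sup_{t\ge0}\Big(\int_t^{2t+1}|U(s)|^2ds\Big)^{1/2}. \tag{3}$$
This is at most the $L^2$ norm. It is also finite for some signals of infinite energy, such as those of size $(1+t)^{-1/2}$.

### D. The Posterior as a Candidate Steady State

If the loss were constant and $U=0$, each weight would have variance $2\tau t$. This suggests comparing $\mu_t$ with the posterior for the corresponding Gaussian prior:
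$$\pi_t(d\theta)=Z_t^{-1}\exp\Big(-\frac{\mathcal L(\theta)}{\tau}-\frac{|\theta|^2}{4\tau t}\Big)d\theta . \tag{4}$$

To describe its limit, call an integer vector $r=(r_0,\dots,r_N)$ a *pattern* if $r_0=n$ and $0\le r_j\le\min(r_{j-1},d_j)$. Define
$$\kappa(r)=\sum_{j=1}^N(d_j-r_j)(r_{j-1}-r_j),\qquad c=\min\{\kappa(r):r_N=0\}. \tag{5}$$
The largest pattern is $\rho_j=\min(d_0,\dots,d_j)$, and it is the only one with $\kappa=0$.

Call $r$ *optimal* if $r_N=0$ and $\kappa(r)=c$. The only cross terms in $\kappa$ are $-r_{j-1}r_j$, so $\kappa(r\vee r')+\kappa(r\wedge r')\le\kappa(r)+\kappa(r')$. Hence there is a largest optimal pattern $r^*$.

Let $\mathcal S$ be the *staircase space* of $m\times n$ matrices in which, for each $j$, the columns with index in $(r_j^*,r_{j-1}^*]$ vanish below row $d_j-r_j^*$. Using Haar measure on $O(m)\times O(n)$, define
$$\eta(A)=\iint\operatorname{Leb}_{\mathcal S}\{S:OSO'^\top\in A\}\,dO\,dO',\qquad \nu_\tau=\frac{e^{-f/\tau}\eta}{\int e^{-f/\tau}d\eta}. \tag{6}$$
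The measure $\eta$ depends only on the widths. Finally, put $G(\tau)=\int f\,d\nu_\tau-\min\mathcal L$.

**Theorem 1.** *Let the depth and widths be arbitrary, let $f$ satisfy (1), and let $\tau>0$. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every $\theta_0$, every $U$ with $\|U\|_*<\infty$ and every $t>0$,*
$$\|\mu_t-\pi_t\|_{TV}+\big|\mathbb E\mathcal L(\theta_t)-\min\mathcal L-G(\tau)\big|\le\beta(1+|\theta_0|,t)+\gamma(\|U\|_*). \tag{7}$$
*The law of $\Phi$ under $\pi_t$ converges to $\nu_\tau$. In particular, if $U=0$, then $\Phi(\theta_t)$ converges in law to $\nu_\tau$ from every initialization.*

**Theorem 2.** *The steady state has the following properties.*

1. *The support of $\eta$ is the whole image of $\Phi$, and $G(\tau)\to0$ as $\tau\to0$.*
2. *For the regression loss, $c\tau/2\le G(\tau)\le C\tau$ for all $\tau>0$. Equality holds on the left if $YX^\top=0$.*
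3. *The measure $\eta$ is a multiple of Lebesgue measure if and only if $d_j\ge m+n-1$ for all $0<j<N$. In that case the regression loss has $G(\tau)=mn\tau/2$, exactly as without hidden layers.*

*Remark 1.* Take the scalar and vector cases of [1], where $m=n=1$ and $f(w)=\frac12(\bar Y-w)^2$. For $U=0$ the product converges in law to $\mathcal N(\bar Y,\tau)$, at any depth. This includes initializations on the stable set of the saddle.

*Remark 2.* For one hidden layer of width $k$, with $\max(m,n)\le k\le m+n$, the space $\mathcal S$ consists of the matrices with a zero corner of size $\lceil\frac{m+n-k}2\rceil\times\lfloor\frac{m+n-k}2\rfloor$. For $m=n=k=2$, the density of $\eta$ is proportional to $\int_{|u|=1}|W^\top u|^{-1}du$. Thus a network that can represent every matrix may still be biased towards small and nearly singular ones.

## III. The Geometry of Small Products

Until the proof of Theorem 2 we take $\tau=1$. This is achieved by replacing $f$ by $f/\tau$ and rescaling time, which changes $\|U\|_*$ by a bounded factor. In this section $0<\varepsilon\le1$, and **no constant depends on $\varepsilon$**.

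Let $\Omega(R,\varepsilon)=\{x\in\mathbb R^D:|x|\le R,\ |\Phi(x)|\le\varepsilon\}$ and $v(\varepsilon)=\operatorname{vol}\Omega(1,\varepsilon)$. Dividing $x$ by $RK$ shows that
$$\operatorname{vol}\Omega(R,K\varepsilon)\le(RK)^Dv(\varepsilon)\qquad(R,K\ge1). \tag{8}$$
With $x=\theta/\sqrt{2t}$ and $\varepsilon=(2t)^{-N/2}$, the posterior $\pi_t$ becomes
$$P_\varepsilon(dx)\propto e^{-|x|^2/2-f(W)}dx,\qquad W=\Phi(x)/\varepsilon. \tag{9}$$
By (1) and (8), its normalizing constant is $\asymp v(\varepsilon)$, and every moment of $|x|$ and $|W|$ is bounded uniformly in $\varepsilon$. In this section $W_j$ and $X_j$ refer to the layers of $x$.

### A. Triangular Coordinates

Let $\mathcal G=\prod_{j=0}^NSO(d_j)$. For a pattern $r$, let $\mathcal T_r$ be the space of tuples $(T_1,\dots,T_N)$ in which the first $r_j$ columns of $T_j\in\mathbb R^{d_j\times d_{j-1}}$ vanish below the diagonal. On $\mathcal G\times\mathcal T_r$ define
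$$\Theta(O,T)=(O_jT_jO_{j-1}^\top)_{j=1}^N,\qquad d\lambda_r=C_r\prod_{j}\prod_{a\le r_j}|T_{j,aa}|^{d_j-a}\,dT\,dO .$$
Apply the Jacobian of the QR factorization [18, Thm. 2.1.13] successively to the first $r_j$ columns of $W_jO_{j-1}$. For a suitable $C_r$, this shows that the image of $\lambda_r$ under $(\Theta,O_0)$ is Lebesgue measure times Haar probability measure. The diagonal entries take both signs, which is why $SO(d_j)$ suffices. We discard null sets, so all these entries are nonzero and $\operatorname{rank}X_j=\rho_j$.

The first $r_j$ columns of $R_j=T_j\cdots T_1=O_j^\top X_jO_0$ are triangular. Their diagonal entries have modulus
$$p_{j,a}=\prod_{i\le j}|T_{i,aa}|,\qquad p_{0,a}=1 .$$
Call a point *$\delta$-regular* if $p_{j,1}\cdots p_{j,a}\ge\delta\,\sigma_1(X_j)\cdots\sigma_a(X_j)$ for all $j$ and all $a\le r_j$.

The left side is the volume spanned by the first $a$ columns of $X_jO_0$. It is at least $\sigma_1\cdots\sigma_a$ times the modulus of an $a\times a$ minor of a Haar matrix. So, given $x$, the probability of $\delta$-regularity tends to one as $\delta\to0$, uniformly in $x$.

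Any $a$ columns span a volume at most $\sigma_1\cdots\sigma_a$. Dividing by the volume of the first $a-1$ columns, we obtain at a regular point
$$p_{j,a}\asymp_\delta\sigma_a(X_j)\ \ (a\le r_j),\qquad |\text{rows }a,a+1,\dots\text{ of }R_j|\le C_\delta\,\sigma_a(X_j)\ \ (a\le r_j+1). \tag{10}$$

Now take $r=\rho$, and define $S_\varepsilon\subset\mathcal T_\rho$ by
$$\begin{aligned}|T_{j,ab}|&\le C_0&&\text{for all entries},\\ |T_{j,ab}|\,p_{j-1,b}&\le C_0\,p_{j,a}&&\text{for }a\le\rho_j,\ a<b\le\rho_{j-1},\\ p_{N,a}&\le C_0\,\varepsilon&&\text{for }a\le\rho_N.\end{aligned} \tag{11}$$
Let $\lambda$ be the restriction of $\lambda_\rho$ to $\mathcal G\times S_\varepsilon$. Fix $\delta$ so that regularity has conditional probability at least $1/2$.

**Lemma 1.** *There are $C_0\ge2^N$ and $C_1$ such that every $\delta$-regular point above $\Omega(1,\varepsilon)$ lies in $\mathcal G\times S_\varepsilon$ and, with $\Omega'=\Omega(C_1,C_1\varepsilon)$,*
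$$\tfrac12\operatorname{Leb}|_{\Omega(1,\varepsilon)}\le\Theta_\#\lambda\le\operatorname{Leb}|_{\Omega'}. \tag{12}$$

*Proof.* Since $R_j$ has rank $\rho_j$, its rows beyond $\rho_j$ vanish. Let $\bar R_j$ consist of its first $\rho_j$ rows, with row $a$ divided by $p_{j,a}$. This matrix is upper triangular with diagonal entries $\pm1$, and
$$\bar R_j=M_j\bar R_{j-1},\qquad (M_j)_{ab}=T_{j,ab}\,p_{j-1,b}/p_{j,a}.$$
At a regular point all $\bar R_j$ are bounded, by (10). They then have bounded right inverses, so all $M_j$ are bounded. Together with (10), this gives (11) above $\Omega(1,\varepsilon)$, and hence the first inequality.

Conversely, (11) bounds all $M_j$, hence $\bar R_N$. Therefore $|\Phi|=|R_N|\le C\varepsilon$, which gives the second inequality. ∎

### B. A Level-Set Inequality

The next lemma rules out trapping. It is an $L^1$ estimate, so it remains useful for densities concentrated on very small sets.

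**Lemma 2.** *Let $u$ be smooth and suppose that*
$$\int_{\Omega'\cap\{a<u<b\}}|\nabla u|^2dx\le J(b-a)\qquad\text{for all }a<b .$$
*Then $\int_{\Omega(1,\varepsilon)}|u-q|\,dx\le CJ$ for some $q\in\mathbb R$.*

*Proof.* We identify a Lipschitz function $w$ on $\mathbb R^D$ with $w\circ\Theta$, and put $\mathcal E(w)=\int_{\Omega'}|\nabla w|^2dx$.

*Step 1: Poincaré inequalities.* Fix an orthant of $\mathcal T_\rho$. Let $\alpha_i$ be the moduli of the entries, and let $z_i=\log\alpha_i$. In these variables, familiar from the theory of unconditional convex bodies, (11) is a polyhedron $\Pi=\{Az\le b_\varepsilon\}$ with $A$ independent of $\varepsilon$. The density of $\lambda$ is the exponential of an affine function.

Let $Q=\prod I_i$ be a box in the variables $\alpha_i$, with sides at most $2h$. On $Q$, the function $h^{-2}\sum(\alpha_i-\inf I_i)^2$ is bounded by a constant, and its Hessian in $z$ is at least $2h^{-2}\operatorname{diag}(\alpha_i^2)$. Add it to the potential, apply Brascamp–Lieb on $Q\cap\Pi$, and remove it again at the cost of a constant. This gives a Poincaré inequality in the variables $\alpha_i$ with constant $Ch^2$.

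Let $\mathcal P$ be the product of $Q\cap\Pi$ with a ball of small radius $h$ in $\mathcal G$. Poincaré inequalities tensorize, and $\Theta$ is Lipschitz on bounded sets, so
$$\inf_q\int_{\mathcal P}(w-q)^2d\lambda\le Ch^2\int_{\mathcal P}|\nabla w|^2d\lambda . \tag{13}$$
As $\mathcal G$ is connected, the same holds with $h=C_0$ for the product of $\mathcal G$ and a whole orthant of $S_\varepsilon$.

To compare orthants, let $\iota$ change the sign of one entry of $T_j$. It preserves $\lambda$ and changes only the layer $W_j$. Let $\bar w$ be the mean of $w$ over the section of $\Omega'$ on which the other layers are fixed. These sections are convex and $\bar w\circ\iota=\bar w$. By (12) and Payne–Weinberger,
$$\int(w-w\circ\iota)^2d\lambda\le4\int_{\Omega'}(w-\bar w)^2dx\le C\mathcal E(w).$$
This controls the differences between the means of $w$ on the finitely many orthants. Hence
$$\inf_q\int(w-q)^2d\lambda\le C\mathcal E(w). \tag{14}$$

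*Step 2: a cover by pieces with few distinct masses.* For small dyadic $h$, cover $\mathcal G$ by balls of radius $h$ with bounded overlap. In each orthant take the cubes $Q=\prod(k_ih,(k_i+1)h]$ that meet $S_\varepsilon$, and enlarge them to $Q'=\prod((k_i-\frac12)_+h,(k_i+1)h]$.

A *piece* is the product of a ball and a set $Q'\cap\Pi$. There are at most $h^{-C}$ pieces. They cover $\mathcal G\times S_\varepsilon$ with bounded overlap and satisfy (13). The *type* of a piece is the set $\{i:k_i=0\}$. We claim that the masses of two pieces of the same type differ by a factor at most $h^{-C}$.

Consider the vector with coordinate $-1$ at the entries $T_{j,aa}$, $a\le\rho_j$, and $-2$ at all other entries. By (11) it satisfies $Az<0$. So there is a ball $\mathcal B$ in $z$-space, of radius $h/C$ and lying within distance $h/(2C_0)$ of the origin, such that
$$(\bar Q\cap\Pi)+\mathcal B\subset Q'\cap\Pi .$$

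Let $Q_1,Q_2$ have the same type. A point of $Q_1'\cap\Pi$ violates the inequalities defining $\bar Q_2\cap\Pi$ in $z$-space by at most $C\log(1/h)$. By Hoffman's bound it lies within $C\log(1/h)$ of that set. Thus $Q_1'\cap\Pi$ is covered by $h^{-C}$ translates of $Q_2'\cap\Pi$, by vectors of length at most $C\log(1/h)$. Each translation multiplies mass by at most $h^{-C}$, which proves the claim.

*Step 3: summation over levels.* Let $V_k$ be $2^{-k-1}$ times the total mass of $\lambda$. Choose $q_0\le q_1\le\cdots$ with
$$\lambda(u>q_k)\le V_k\le\lambda(u\ge q_k),$$
and put $a_k=V_k(q_{k+1}-q_k)$. Then $\int(u-q_0)_+d\lambda\le\sum a_k$.

If $a_k>0$, let $w$ be $(u-q_k)/(q_{k+1}-q_k)$ truncated to $[0,1]$. It equals one on mass at least $V_k/2$, and is nonzero on mass at most $V_k$. The hypothesis gives $\mathcal E(w)\le JV_k/a_k$. On any set where $w$ vanishes on half the mass, $\int w^2\le2\inf_q\int(w-q)^2$. Hence (14) gives $a_k\le CJ$.

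Suppose next that no piece at scale $h$ has mass in $[h^CV_k/4,\,2V_k]$, where $h^{-C}$ bounds the number of pieces. The lighter pieces have total mass at most $V_k/4$, and $w$ vanishes on half of each heavier piece. Summing (13) over the heavier pieces gives $V_k/4\le Ch^2\mathcal E(w)$, that is, $a_k\le Ch^2J$.

The number of types is bounded. So by Step 2 this supposition fails for at most $C\log(1/h)$ values of $k$. Taking $h=2^{-i}$ yields
$$\sum_ka_k\le CJ\Big(1+\sum_i i\,4^{-i}\Big)\le CJ .$$
The same argument applies to $-u$, starting from its median $-q_0$. The lemma now follows from (12). ∎

### C. Linearization Around the Dominant Pattern

**Lemma 3.** *Under $P_\varepsilon$, as $\varepsilon\to0$, the variables $\sigma_{r_j^*+1}(X_j)/\varepsilon$ are tight. If $r_j^*\ge1$, then $\sigma_{r_j^*}(X_j)/\varepsilon\to\infty$ in probability.*

*Proof.* Let $2^{-\ell-1}<\varepsilon\le2^{-\ell}$. On $\{|x|,|W|\le K\}$, the measure $P_\varepsilon$ is at most $C_K$ times the uniform law on $K\Omega(1,2^{-\ell})$. By homogeneity it suffices to treat the uniform law on $\Omega(1,2^{-\ell})$.

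For integers $s\ge1$, let $r_j^{(s)}$ count the singular values of $X_j$ larger than $2^{-s}$. These patterns increase with $s$, eventually equal $\rho$, and have $r_N^{(s)}=0$ for $s\le\ell$. Call any sequence with these properties a *history*, and give it the weight $2^{-\sum_s\kappa(r^{(s)})}$.

For a history and $a\le\rho_j$, put $y_{j,a}=\#\{s:r_j^{(s)}<a\}$. Points with this history have $\sigma_a(X_j)\asymp2^{-y_{j,a}}$. Associate with it the subset of $\mathcal T_\rho$ where
$$2^{\,y_{j,a}-y_{j-1,a}}|T_{j,aa}|\in(\tfrac12,1],\qquad |T_{j,ab}|\le2^{-(y_{j,a}-y_{j-1,b})_+} \tag{15}$$
for $a\le\rho_j$ and $a<b\le\rho_{j-1}$, all other entries having modulus at most one. Its measure is $\asymp2^{-e}$, where
$$e=\sum_{j,a}(d_j-a+1)(y_{j,a}-y_{j-1,a})+\sum_{j,\,a<b}(y_{j,a}-y_{j-1,b})_+ .$$
The number $(y_{j,a}-y_{j-1,b})_+$ counts the $s$ with $r_j^{(s)}<a$ and $b\le r_{j-1}^{(s)}$. So for each $s$ and $j$, the two sums together count the entries of the block with rows $(r_j^{(s)},d_j]$ and columns $(r_j^{(s)},r_{j-1}^{(s)}]$. Therefore $e=\sum_s\kappa(r^{(s)})$.

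The sets (15) are disjoint and lie in $S_{2^{-\ell}}$. By (8) and (12), the total weight is at most $Cv(2^{-\ell})$. Conversely, by (10) and Lemma 1, a regular point with a given history satisfies (15) up to constants. The set of $x$ with that history thus has volume at most $C$ times its weight. It follows that the law of the history is at most $C$ times the normalized weights, and we may work with the latter.

Let $k$ count the steps $s\le\ell$ with a nonoptimal pattern, together with the steps $s>\ell$ with a pattern other than $\rho$. The weight is at most $2^{-c\ell-k}$, with equality if $k=0$. Let $g$ be the largest number of elements in a chain of optimal patterns.

A history is determined by its distinct patterns and their durations. So at most $C(k+1)^C\ell^{g-1}$ histories have a given $k$. For large $\ell$, at least $\ell^{g-1}/C$ have $k=0$. Hence $k$ is tight.

Fix $k$ and $K$. Only $o(\ell^{g-1})$ histories fail to visit $g$ optimal patterns for more than $K$ steps each during $s\le\ell$. Every chain of $g$ optimal patterns ends at $r^*$. Each of the remaining histories therefore has $r^{(s-K)}=r^{(s)}=r^*$ for some $s\in[\ell-k,\ell]$. This means
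$$\sigma_{r_j^*+1}(X_j)\le2^{k-\ell},\qquad\sigma_{r_j^*}(X_j)>2^{K-\ell}.$$
Since $k$ is tight and $K$ is arbitrary, the lemma follows. ∎

**Proposition 1.** *As $\varepsilon\to0$, the law of $W$ under $P_\varepsilon$ converges to $\nu_1$, with all moments, and $\dim\mathcal S=c$. Moreover, uniformly over bounded smooth $\varphi$,*
$$\Big|\int\varphi\,(\Psi(W)-c)\,dP_\varepsilon\Big|\le o(1)\big(\|\varphi\|_\infty+\|\nabla\varphi\|_{L^2(P_\varepsilon)}\big). \tag{16}$$

*Proof.* *Step 1: linearization.* Lift $P_\varepsilon$ to the triangular coordinates of $r=r^*$. Split rows after $r_j$ and columns after $r_{j-1}$:
$$T_j=\begin{bmatrix}A_j&E_j\\ \Gamma_j&F_j\end{bmatrix},\qquad R_j=\begin{bmatrix}H_j\\ L_j\end{bmatrix}.$$
Empty blocks are allowed. We have $H_0=I$, $R_N=L_N$ and
$$H_j=A_jH_{j-1}+E_jL_{j-1},\qquad L_j=\Gamma_jH_{j-1}+F_jL_{j-1}. \tag{17}$$
The first $r_j$ columns of $\Gamma_j$ vanish. So $\Gamma=(\Gamma_j)_j$ ranges over a space of dimension $c$, and the density of $\lambda_r$ does not depend on $\Gamma$.

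Write $\zeta=(O,A,E,F)$ for the other variables, and put
$$\bar H_j=A_j\cdots A_1,\qquad\|\Gamma\|_\zeta^2=\varepsilon^{-2}\sum_j|\Gamma_j\bar H_{j-1}|^2,\qquad s(\zeta)=\varepsilon^{-1}\min_{j\ge0:\,r_j\ge1}\sigma_{r_j}(\bar H_j),$$
with $\bar H_0=I$. Then $|\Gamma|\le\|\Gamma\|_\zeta/s(\zeta)$.

By Lemma 3 and (10), with $\delta$ arbitrarily small, $L_j/\varepsilon$ is tight. By (17), so are $(H_j-\bar H_j)/\varepsilon$ and $\|\Gamma\|_\zeta$. The second part of Lemma 3 then gives $s(\zeta)\to\infty$ in probability. Choose $s_\varepsilon\to\infty$ such that $s(\zeta)\ge s_\varepsilon$ with probability tending to one.

Define the linear map
$$\Xi\,\Gamma=\varepsilon^{-1}O_N\Big(\sum_jF_N\cdots F_{j+1}\Gamma_j\bar H_{j-1}\Big)O_0^\top .$$
The matrix $W$ is given by the same formula with $H_{j-1}$ in place of $\bar H_{j-1}$.

Suppose that $|\zeta|\le K$, $\|\Gamma\|_\zeta\le2K$ and $s(\zeta)\ge s_\varepsilon$. Induction in (17) gives $|L_j|+|H_j-\bar H_j|\le C_K\varepsilon$, and hence $|W-\Xi\Gamma|\le C_K/s_\varepsilon$. The difference is a polynomial of degree at most $N$ in $\Gamma$, so the same bound holds for its derivative along $\xi=\Gamma\cdot\partial_\Gamma$. On this set, therefore,
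$$|\Gamma|+|W-\Xi\Gamma|+|\xi W-W|\le C_K/s_\varepsilon . \tag{18}$$

*Step 2: proof of (16).* Let $\chi_0$ be a smooth cutoff equal to one on $[0,1]$ and to zero beyond $2$. Put
$$\chi=\mathbf 1\{|\zeta|\le K,\ s(\zeta)\ge s_\varepsilon\}\,\chi_0(\|\Gamma\|_\zeta/K).$$
Since $\operatorname{div}\xi=c$, integration by parts in $\Gamma$ gives
$$\mathbb E\big[\varphi\chi\,(\langle\xi W,\nabla f(W)\rangle+|\Gamma|^2-c)\big]=\mathbb E[\chi\,\xi\varphi+\varphi\,\xi\chi].$$
By (18), the expression in parentheses is $\Psi(W)-c+O_K(1/s_\varepsilon)$ on the support of $\chi$. There we also have $|\xi\varphi|\le C_K|\nabla\varphi|/s_\varepsilon$.

The function $\xi\chi$ is bounded independently of $K$ and vanishes where $\|\Gamma\|_\zeta<K$. Finally, $\mathbb E[(1-\chi)|\Psi-c|]\le C\,\mathbb P(\chi\ne1)^{1/2}$. Letting $\varepsilon\to0$ and then $K\to\infty$ proves (16).

*Step 3: the limit law.* Let $b\in\mathbb R^c$ be the coordinates of $\Gamma$ in a measurably chosen orthonormal basis for $\|\cdot\|_\zeta$, and regard $\Xi$ as a map on $\mathbb R^c$. The pair $(\Xi,b)$ is tight, and $W-\Xi b\to0$ in probability. Let $P$ be a subsequential limit of its law.

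On the sets in (18), the conditional density of $b$ given $\zeta$ is proportional to $(1+o(1))e^{-f(\Xi b)}$. Testing against continuous functions of compact support shows that $e^{f(\Xi b)}P$ is invariant under translations of $b$. It is therefore the product of a measure in $\Xi$ and Lebesgue measure in $b$.

As $P$ is finite, $\Xi$ is injective $P$-almost surely. So the limit law of $W$ is $e^{-f}\eta'$, where $\eta'$ is a mixture of Lebesgue measures on the $c$-dimensional spaces $\operatorname{range}\Xi$.

We now identify these spaces. The kernels $\ker\bar H_j$ increase with $j$ and have dimension $n-r_j$. The sum defining $\Xi\Gamma$ maps $\ker\bar H_j$ into the range of $F_N\cdots F_{j+1}$. These ranges also increase with $j$, and have dimension at most $d_j-r_j$. Choosing orthonormal bases adapted to the two flags gives
$$\operatorname{range}\Xi\subset O\mathcal SO'^\top\quad\text{for some orthogonal }O,O'.$$
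By compactness this condition is closed, so it holds in the limit. Since $\dim\mathcal S\le c$, injectivity forces $\dim\mathcal S=c$ and $\operatorname{range}\Xi=O\mathcal SO'^\top$.

For every $\varepsilon$, the measure $e^f\operatorname{Law}(W)$ is invariant under left and right orthogonal multiplication. Hence so is $\eta'$. Averaging over these two actions shows that $\eta'$ is a multiple of $\eta$. This identifies every subsequential limit as $\nu_1$, and the moment bounds after (9) give convergence of moments. ∎

## IV. The Long-Time Dynamics

Euler's identity gives $\langle\theta,\nabla\mathcal L\rangle=N\Psi(\Phi(\theta))\ge-C$. By Itô's formula, (2) does not explode. Its moments on bounded time intervals are bounded in terms of $|\theta_0|$ and $\|U\|_*$.

Moreover, $y=\mathbb E|\theta_t|^2$ satisfies $y'\le C+2|U|\sqrt y$, and $\int_0^t|U|\le C\|U\|_*\sqrt t$ for $t\ge1$. Hence
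$$(\mathbb E|\theta_t|^2)^{1/2}\le(\mathbb E|\theta_s|^2)^{1/2}+C(1+\|U\|_*)\sqrt t\qquad(t\ge\max(s,1)). \tag{19}$$

Let $P^U_{s,t}$ be the transition kernels of (2). The undisturbed generator $\mathcal A=\Delta-\nabla\mathcal L\cdot\nabla$ is self-adjoint with respect to $\omega=e^{-\mathcal L}d\theta$.

### A. The Dynamics with Frozen Weight Decay

Let $Q_s$ be the semigroup of the diffusion $x_s$ with generator
$$\mathcal A_\varepsilon=\Delta-\nabla\big(f(\Phi(x)/\varepsilon)+|x|^2/2\big)\cdot\nabla .$$
It is reversible with respect to $P_\varepsilon$.

**Proposition 2.** *For every $R$ there is $s_*$, independent of $\varepsilon\in(0,1]$, such that $\|\delta_xQ_s-P_\varepsilon\|_{TV}\le1/10$ for all $|x|\le R$ and $s\ge s_*$.*

*Proof.* By weak approximation and lower semicontinuity of total variation, it suffices to start from a smooth probability density $u_0$, relative to $P_\varepsilon$, supported in $\{|x|\le R+1\}$.

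Let $S$ be an independent exponential time of mean $A\ge1$. The density $u$ of $x_S$ is smooth and solves $u-A\mathcal A_\varepsilon u=u_0$. Testing this equation against $\min((u-a)_+,b-a)$ gives
$$\int_{\{a<u<b\}}|\nabla u|^2dP_\varepsilon\le(b-a)/A .$$
On $K\Omega'$ the density of $P_\varepsilon$ is $\asymp_K1/v(\varepsilon)$. Lemma 2, applied to $u(K\,\cdot)$, therefore gives a constant $q$ with
$$\int_{K\Omega(1,\varepsilon)}|u-q|\,dP_\varepsilon\le C_K/A .$$

Next, $\mathcal A_\varepsilon|x|^2\le C-(|x|+|W|)/C$. Dynkin's formula at time $S$ gives $\int(|x|+|W|)u\,dP_\varepsilon\le C_R$. Thus both $uP_\varepsilon$ and $P_\varepsilon$ give mass at most $C_R/K$ to the complement of $K\Omega(1,\varepsilon)$. Both have total mass one, so
$$\|u-1\|_{L^1(P_\varepsilon)}\le C_R/K+C_K/A .$$

It remains to pass to a fixed time. Let $|\varphi|\le1$, let $s>M$, and put
$$\varphi^*=\sup_{0\le s'\le M}|Q_{s-s'}\varphi-Q_s\varphi|\le\min\Big(2,\int_{s-M}^s|\mathcal A_\varepsilon Q_{s'}\varphi|\,ds'\Big).$$
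The spectral theorem gives $\|\varphi^*\|_{L^2(P_\varepsilon)}\le M/(s-M)$. By the Markov property,
$$|\mathbb E\varphi(x_s)-\mathbb EQ_s\varphi(x_S)|\le2e^{-M/A}+\mathbb E\varphi^*(x_S).$$
Consequently
$$\Big|\mathbb E\varphi(x_s)-\int\varphi\,dP_\varepsilon\Big|\le2e^{-M/A}+\frac M{s-M}+3\|u-1\|_{L^1(P_\varepsilon)} .$$
Choose $K$, $A$, $M$ and $s_*$ large, in that order. ∎

### B. Contraction and Tracking

**Lemma 4.** *For every $\bar U$ there are $\Lambda\ge4$, $\alpha>0$ and $\vartheta<1$ with the following property. Put $\|\mu\|_{(t)}=\int(1+\alpha|\theta|/\sqrt t)\,d|\mu|$. If $\|U\|_*\le\bar U$ and $t\ge1$, then all probability measures $\mu,\mu'$ with finite first moments satisfy*
$$\|(\mu-\mu')P^U_{t,\Lambda t}\|_{(\Lambda t)}\le\vartheta\|\mu-\mu'\|_{(t)} .$$

*Proof.* By coupling the positive and negative parts of $\mu-\mu'$, it suffices to treat point masses at $\theta\ne\theta'$. Put $b=(|\theta|+|\theta'|)/\sqrt t$, so that the norm on the right is $2+\alpha b$. By (19), the left side is at most
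$$\|(\delta_\theta-\delta_{\theta'})P^U_{t,\Lambda t}\|_{TV}+\alpha(b/2+2C_2),$$
where $C_2$ depends on $\bar U$ but not on $\Lambda$. If $b\ge8C_2$, this is at most $2+3\alpha b/4$, which is a uniform contraction for any fixed $\alpha>0$.

Suppose $b<8C_2$. Compare (2) on $[t,\Lambda t]$ with the diffusion whose drift is $-\nabla\mathcal L-\theta/(2t)$, with $t$ held fixed. Dividing space by $\sqrt{2t}$ and time by $2t$ turns the latter into the diffusion of Proposition 2. Choose $\Lambda$ so that its final laws from $\theta$ and $\theta'$ are both within $1/10$ of $\pi_t$.

By Girsanov's formula, each of these laws has relative entropy at most
$$\tfrac14\,\mathbb E\int_t^{\Lambda t}|\theta_s/(2t)+U(s)|^2ds\le M$$
with respect to the corresponding final law of (2). Here $M$ is independent of $t$, because $\mathbb E|\theta_s|^2\le C\Lambda t$.

Put $\delta_0=e^{-10(M+1)}$. By Markov's inequality, each frozen law has a part of mass at least $9/10$ on which its density relative to the law of (2) is at most $1/\delta_0$. These two parts overlap in mass at least $1/2$. Hence the two laws of (2) are at distance at most $2-\delta_0$. With $\alpha=\delta_0/(4C_2)$, the left side is at most $2-\delta_0/2+\alpha b/2$, which is again a uniform contraction. ∎

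**Lemma 5.** *For fixed $\Lambda>1$, $\|\pi_tP^0_{t,\Lambda t}-\pi_{\Lambda t}\|_{TV}\to0$ as $t\to\infty$.*

*Proof.* The density of $\pi_s$ relative to $\omega$ is $g_s=e^{-|\theta|^2/4s}/Z_s$. Write $\Psi$ for $\Psi\circ\Phi$. Direct differentiation gives
$$(\partial_s-\mathcal A)g_s=-\frac N{2s}\big(\Psi-\pi_s(\Psi)\big)g_s ,$$
where the constant term is determined by the fact that the left side has $\omega$-integral zero.

Take $\varphi\in C_c^\infty$ with $|\varphi|\le1$, and put $\varphi_s=P^0_{s,\Lambda t}\varphi$. Then
$$\frac d{ds}\pi_s(\varphi_s)=-\frac N{2s}\operatorname{Cov}_{\pi_s}(\varphi_s,\Psi),$$
$$\frac d{ds}\pi_s(\varphi_s^2)=2\pi_s(|\nabla\varphi_s|^2)-\frac N{2s}\operatorname{Cov}_{\pi_s}(\varphi_s^2,\Psi).$$
The integrations by parts are valid because $\varphi_s$ is bounded and lies in the $L^2(\omega)$ domain of $\mathcal A$, while $g_s$, $\nabla g_s$ and $\mathcal Ag_s$ have Gaussian decay.

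The second identity gives $\int_t^{\Lambda t}\pi_s(|\nabla\varphi_s|^2)\,ds\le C$. In the original variables, (16) gives $\pi_s(\Psi)\to c$ and
$$|\operatorname{Cov}_{\pi_s}(\varphi_s,\Psi)|\le o(1)\big(1+\sqrt s\,\|\nabla\varphi_s\|_{L^2(\pi_s)}\big).$$
Integrate the first identity over $[t,\Lambda t]$ and apply the Cauchy–Schwarz inequality. The result is $o(1)$, uniformly in $\varphi$. ∎

### C. The ISS Estimate

*Proof of Theorem 1.* The limit of the law of $\Phi$ under $\pi_t$ is given by Proposition 1. To prove (7), suppose first that $\|U\|_*\le\bar U$. Constants may depend on $\bar U$, but not on $\theta_0$.

*Step 1: total variation.* Girsanov's formula and Pinsker's inequality give
$$\|\pi_t(P^U_{t,\Lambda t}-P^0_{t,\Lambda t})\|_{TV}\le C\|U\|_* .$$
For probability measures with second moments at most $Ct$, the Cauchy–Schwarz inequality gives $\|\mu-\mu'\|_{(t)}\le C\|\mu-\mu'\|_{TV}^{1/2}$. Lemmas 4 and 5 therefore imply
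$$\|\mu_{\Lambda t}-\pi_{\Lambda t}\|_{(\Lambda t)}\le\vartheta\|\mu_t-\pi_t\|_{(t)}+C\|U\|_*^{1/2}+o(1),$$
where $o(1)$ does not depend on $\theta_0$ or $U$. Iterating from a time in $[1,\Lambda)$ gives, for some $a>0$,
$$\|\mu_t-\pi_t\|_{TV}\le C(1+|\theta_0|)t^{-a}+o(1)+C\|U\|_*^{1/2}. \tag{20}$$

*Step 2: tails of the loss.* Let $\mathsf k_t$ be the heat kernel of $\mathcal A$ relative to $\omega$. Put $t_0=\max(3,|\theta_0|^4,\mathsf k_2(\theta_0,\theta_0))$, which is locally bounded in $\theta_0$. We claim that, for some $a>0$,
$$\mathbb P(\mathcal L(\theta_t)>M)\le Ce^{-aM}\qquad(t\ge t_0,\ M\ge0). \tag{21}$$
By (19), it suffices to bound the probability of
$$\mathcal H=\{\mathcal L>M,\ |\theta|\le e^{M/4D}\sqrt{2t}\}.$$
On $\mathcal H$ we have $e^{-\mathcal L}\le e^{-M/2}e^{-\mathcal L/2}$, so (8) gives $\omega(\mathcal H)\le Ce^{-M/4}Z_t$. Also $Z_t\asymp t^{D/2}v((2t)^{-N/2})$, whence $Z_t\le C(t/s)^{D/2}Z_s$ for $1\le s\le t$.

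Let $s=\Lambda^{-k}t\ge\sqrt t$. Then $\|\mu_s-\pi_s\|_{(s)}\le C$, and invariance of $\omega$ gives $\pi_sP^0_{s,t}\le\omega/Z_s$. Lemma 4 and the second moment of the Girsanov density yield
$$\mu_t(\mathcal H)\le C\vartheta^k+\pi_sP^U_{s,t}(\mathcal H)\le C\vartheta^k+C^{k+1}e^{-M/8}.$$
Taking $k=\lfloor a_1M\rfloor$ with $a_1$ small proves (21) for $M\le a_2\log t$, for some $a_2>0$.

For large $M$, use $\|\mathsf k_t(\theta_0,\cdot)\|^2_{L^2(\omega)}\le\mathsf k_2(\theta_0,\theta_0)\le t$. Two applications of the Cauchy–Schwarz inequality give
$$\mu_t(\mathcal H)\le Ct^C\big(t\,\omega(\mathcal H)\big)^{1/4}\le Ct^Ce^{-M/16}.$$
This proves (21) for $M\ge C\log t$. The intermediate range follows from monotonicity in $M$ of the left side of (21), after decreasing $a$.

Thus $\mathbb E\mathcal L(\theta_t)^2\le C$ for $t\ge t_0$, and for such $t$
$$|\mathbb E\mathcal L(\theta_t)-\pi_t(\mathcal L)|\le C\|\mu_t-\pi_t\|_{TV}^{1/2}.$$
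By Proposition 1, $\pi_t(\mathcal L)\to\int f\,d\nu_1$.

*Step 3: comparison functions.* Put $R=1+|\theta_0|$. Combine Steps 1 and 2 with the moment bounds for $t\le t_0$. For each integer $\bar U\ge\|U\|_*$, the left side of (7) is at most
$$b_{\bar U}(R,t)+C_{\bar U}\|U\|_*^{1/4}.$$
We may take $b_{\bar U}$ finite, nondecreasing in $\bar U$ and $R$, and decreasing to zero in $t$.

Choose $\bar U=\lfloor\|U\|_*\rfloor+1$. If $\|U\|_*\le R$, the first term is at most $b_{\lfloor R\rfloor+1}(R,t)$, which has a $\mathcal{KL}$ majorant on $R\ge1$. Otherwise $\|U\|_*>1$, and the first term is at most $b_{\bar U}(\bar U,0)$. This last quantity and the second term are together bounded by a $\mathcal K$ function of $\|U\|_*$. ∎

### D. The Steady-State Loss

*Proof of Theorem 2.* 1) The support of $\eta$ is the union of the spaces $O\mathcal SO'^\top$. By Proposition 1 it lies in the image of $\Phi$, which is the closed set of matrices of rank at most $\rho_N$.

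For the converse, consider a set of rows and columns that covers all free positions of $\mathcal S$. If it uses every column, it has at least $n\ge\rho_N$ elements. Otherwise let its first unused column have index in $(r_j^*,r_{j-1}^*]$. Since $\dim\mathcal S=c$, this column has exactly $d_j-r_j^*$ free positions. The cover then has at least $r_j^*+(d_j-r_j^*)\ge\rho_N$ elements.

By König's theorem, $\mathcal S$ has $\rho_N$ free positions in distinct rows and columns. The singular value decomposition now places every matrix of rank at most $\rho_N$ in some $O\mathcal SO'^\top$.

In particular, $\eta$ gives positive mass to $\{f<\min\mathcal L+\delta\}$ for each $\delta>0$. Since $\eta$ is homogeneous of degree $c$ and $f$ grows at least linearly, the contribution of $\{f>\min\mathcal L+2\delta\}$ to $G(\tau)$ is $O(e^{-\delta/\tau})$. Hence $G(\tau)\to0$.

2) On each space $O\mathcal SO'^\top$, the regression loss is a strictly convex quadratic. Its minimum $g(O,O')$ is analytic in $(O,O')$, and $\min g=\min\mathcal L$ by part 1. Gaussian integration gives
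$$G(\tau)=c\tau/2+\mathbb E[g-\min g].$$
Here $(O,O')$ has density proportional to $h\,e^{-g/\tau}$, with $h>0$ analytic and independent of $\tau$.

Put $I(\tau)=\iint h\,e^{-(g-\min g)/\tau}$. A Laplace integral with analytic phase on a compact analytic manifold satisfies $I(\tau)\asymp\tau^a|\log\tau|^k$ as $\tau\to0$, for some $a,k\ge0$ [19]. So $I(2\tau)/I(\tau)$ is bounded on $(0,\infty)$. Jensen's inequality gives
$$0\le\mathbb E[g-\min g]\le2\tau\log\frac{I(2\tau)}{I(\tau)}\le C\tau .$$
If $YX^\top=0$, then $g$ is constant.

3) Suppose all hidden widths are at least $m+n-1$. In a pattern with $r_N=0$, every $j$ with $r_j<r_{j-1}$ has $d_j-r_j\ge m$. Hence $\kappa\ge mn$, so $r^*=(n,\dots,n,0)$ and $\mathcal S=\mathbb R^{m\times n}$. Then $g$ is constant and $G(\tau)=mn\tau/2$.

Suppose instead that some hidden width satisfies $d_j\le m+n-2$. If a hidden width is smaller than $n$, the pattern $(\rho_0,\dots,\rho_{N-1},0)$ has $\kappa=m\rho_{N-1}<mn$. Otherwise, drop from $n$ to $n-1$ at layer $j$ and to zero at layer $N$. This gives
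$$\kappa=(d_j-n+1)+m(n-1)<mn .$$
In both cases $\eta$ is homogeneous of degree $c<mn$, so it is not a multiple of Lebesgue measure. ∎

## V. Conclusions and Future Works

Under isotropic white noise, the spurious equilibria of a linear network do not obstruct global robustness. Training forgets its initialization, follows a Bayesian posterior with a widening prior, and reaches an expected regression loss within a constant times the noise intensity of the optimum. For hidden widths of at least $m+n-1$, the trade-off suggested in [1] is absent in steady state. For smaller widths, the whole effect of the architecture on the limiting predictor is the prior $\eta$ in (6).

The estimate (7) has limits. The functions $\beta$ and $\gamma$ depend on $\tau$ and are not explicit. For $\beta$, dependence on $\tau$ is unavoidable, because the time needed to leave a saddle diverges as $\tau\to0$. The deterministic disturbance is measured by (3), and we make no claim for persistent disturbances that are merely bounded. Explicit rates, and the state-dependent noise produced by minibatches, are natural next questions.
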